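# Order independence of game reduction and the continuum hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the question of Dufwenberg and Stegeman (2002): in which games is the iterated elimination of strategies strictly dominated by remaining pure strategies order independent? We prove that, in semialgebraic two-player games, order dependence expresses exactly the existential second-order statements about the real field. In particular, there is a zero-sum game on two cubes, with a rational polynomial payoff altered at a single strategy profile, which is order independent if and only if the continuum hypothesis fails. No condition that quantifies only over real numbers characterizes order independence of such games. The same conclusions hold for concave better-reply secure games, and for compact qualitative games with continuous, convex, non-transitive preferences. By contrast, for metric strategy sets, we characterize the qualitative games all of whose closed restrictions are order independent.

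## 1. INTRODUCTION

In a finite strategic game, the iterated elimination of strictly dominated strategies (IESDS) has one outcome, whatever the order of elimination (Gilboa, Kalai and Zemel [7]). Dufwenberg and Stegeman [5] showed that this fails in infinite games. They proved that a nonempty maximal reduction is unique when the strategy sets are compact and the payoffs are upper semicontinuous in own strategies. They left open the problem of identifying further classes of games in which order does not matter.

Sufficient conditions were given by Apt [1], by Luo, Qian and Qu [12] and by Patriche [14]. Patriche [13] carried the problem over to qualitative games, under assumptions of convexity and majorization together with a form of transitivity, the property $T$. Chen, Long and Luo [3] obtained order independence in all strategic games by allowing deleted strategies to dominate. Crescenzi [4] characterized the games in which their procedure agrees with the usual one, and showed that this agreement is strictly stronger than order independence. To our knowledge, order independence itself has not been characterized.

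Our main result is that order dependence is as complicated as its definition allows. Given any statement of the form "there exist relations on $\mathbb R$ with a given first-order property", we construct a two-player game which is order dependent exactly when the statement is true. The game can be chosen very close to those covered by [5] and [13]: it is enough to give up continuity at one profile, or compactness at one point, or transitivity.

Two consequences follow. First, changing one value of a zero-sum polynomial game can make its order independence equivalent to the failure of the continuum hypothesis. Second, no condition which quantifies only over strategies, sequences, Borel sets or continuous functions is necessary and sufficient for order independence.

There is a simple characterization if order independence is required of all closed restrictions of a game with metric strategy sets. This easier result rests on the $\omega$-transitivity studied by Kukushkin [11]. It shows that, in the metrizable case, the uniqueness theorems of [13] need neither convexity nor majorization.

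Several ideas come from elsewhere. Gilboa, Kalai and Zemel [8] encoded NP-complete problems in the order of elimination of weakly dominated strategies of finite games. The pattern of guessing relations and then checking them is that of Fagin [6], and the translation into clauses follows Tseitin [17]. Our form of the continuum hypothesis is derived from Sierpiński [16]. That hypothesis has also appeared in learning theory (Ben-David et al. [2]). Zoble [18] used it to construct a game in which rationalizability differs from common belief in rationality.

Section 2 contains the preliminaries. Section 3 defines the reductions, treats closed restrictions, and then proves the main results and their consequences. Section 4 concludes.

## 2. PRELIMINARIES AND NOTATIONS

### 2.1. DEFINABLE SETS

We work in ZFC. The continuum hypothesis (CH) is the statement $2^{\aleph_0}=\aleph_1$. The Euclidean norm is denoted by $|\cdot|$.

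**Definition 1.** A *$\Sigma^2_1$ formula* is a formula
$$\Phi(\theta)=\exists R_1\dots\exists R_k\ \varphi(\theta,R_1,\dots,R_k),$$
where the $R_j$ range over arbitrary relations on $\mathbb R$ of given arities and $\varphi$ is first-order in $0,1,+,\cdot,<$ and the $R_j$. A set defined by such a formula is called $\Sigma^2_1$.

A set is *projective* if it is obtained from Borel sets by finitely many projections and complements. The projective subsets of $\mathbb R$ are exactly those which are first-order definable, with parameters, in $\mathcal N=(\mathbb R,+,\cdot,\mathbb N)$ (Kechris [10], 37.6). In $\mathcal N$, formulas and sequences of reals can be definably coded by single reals.

### 2.2. QUALITATIVE GAMES

**Definition 2.** A *qualitative game* is a family $G=(G_i,P_i)_{i\in I}$, where each $G_i$ is a nonempty set and $P_i:\prod_jG_j\to2^{G_i}$ satisfies $x_i\notin P_i(x)$. The strategy $x_i$ is a *best reply* to $x_{-i}$ if $P_i(x_i,x_{-i})=\emptyset$.

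A strategic game $(G_i,u_i)_{i\in I}$ is the special case $P_i(x)=\{y_i:u_i(y_i,x_{-i})>u_i(x)\}$.

A sequence $(x^k)$ in $G_i$ is *improving against* $x_{-i}$ if $x^{k+1}\in P_i(x^k,x_{-i})$ for all $k$. We call $P_i$ *acyclic* if no finite improving sequence returns to its starting point.

**Definition 3** (Reny [15]). A strategic game is *better-reply secure* if the following holds. Whenever $(x,a)$ lies in the closure of the graph of the vector payoff function and $x$ is not a Nash equilibrium, some player $i$ has a strategy which earns at least $a_i+\varepsilon$ throughout a neighborhood of $x_{-i}$, for some $\varepsilon>0$.

**Definition 4.** A family $(\Gamma_\theta)_{\theta\in[0,1]}$ of two-player games on subsets of Euclidean spaces is *semialgebraic* if the strategy sets and the graphs of the $P_i$ are defined, jointly in $\theta$, by Boolean combinations of polynomial inequalities with rational coefficients.

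## 3. GAME REDUCTION

### 3.1. DEFINITIONS

A *paring*, or restriction, of $G$ is a family $H=(H_i)_{i\in I}$ with $H_i\subseteq G_i$. It is *nonempty* if every $H_i$ is nonempty. All other parings are regarded as the same empty outcome. For $x,y\in G_i$, we write $y\succ_Hx$ if $H_{-i}\ne\emptyset$ and $y\in P_i(x,x_{-i})$ for all $x_{-i}\in H_{-i}$.

**Definition 5.** Let $H'\subseteq H$ be parings.

i) $H\to H'$ if for each $x\in H_i\setminus H_i'$ there is $y\in H_i$ with $y\succ_Hx$. If $y$ can always be taken in $H_i'$, as in [7], we write $H\Rightarrow H'$.

ii) $G\to^*H$ if there is an ordinal sequence $(R^\alpha)_{\alpha\le\gamma}$ from $G$ to $H$, with $R^\alpha\to R^{\alpha+1}$ and with intersections at limit stages. If $\gamma\le\omega$ and all steps are of type $\Rightarrow$, we write $G\Rightarrow^*H$.

iii) $M$ is a *maximal reduction* if $G\to^*M$ and there are no $i$ and $x,y\in M_i$ with $y\succ_Mx$.

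iv) $G$ is *order independent* if it has exactly one maximal reduction.

As in [5], a step need not delete all dominated strategies. Since transfinite sequences are allowed, a maximal reduction always exists.

**Lemma 1.** *Let $G\to^*H$.*

*a) Every best reply to an element of $H_{-i}$ belongs to $H_i$.*

*b) If each strategy of a paring $E$ is a best reply to some profile of the opponents in $E$, then $E\subseteq H$.*

*Proof.* A best reply to $x_{-i}$ is undominated as long as $x_{-i}$ is present. This gives a), and it gives b) by transfinite induction. $\square$

### 3.2. THE PROBLEM OF ORDER INDEPENDENCE

**Example 1** ([5]). One player chooses $x\in(0,1)$ and receives $x$. Every strategy is dominated, so every singleton is a maximal reduction.

Thus an improving chain without a top lets the order of elimination make a free choice. The following conditions, required for all $i$ and $x_{-i}$, exclude such choices.

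$(T_1)$ If $y\in P_i(x,x_{-i})$, then $P_i(y,x_{-i})\subseteq P_i(x,x_{-i})$.

$(T_2)$ Every infinite sequence $(x^k)_{k\geq 0}$ improving against $x_{-i}$ has a cluster point, and all its cluster points belong to $P_i(x^0,x_{-i})$.

On compact sets these conditions amount to $\omega$-transitivity, and the existence of undominated dominators proved below is then known from Kukushkin [11]. The passage from undominated dominators to uniqueness is that of [5].

**Theorem 1.** *Let $G$ be a qualitative game whose strategy sets are metric spaces. Every nonempty closed paring of $G$, regarded as a game, is order independent if and only if $(T_1)$ and $(T_2)$ hold.*

*Proof. Necessity.* Fix $i$ and $x_{-i}$, and write $x<y$ for $y\in P_i(x,x_{-i})$. We use parings in which the opponents have only $x_{-i}$.

If $x<y<x$, then $\{x,y\}$ reduces both to $\{x\}$ and to $\{y\}$. So $<$ is asymmetric. Suppose that $x<y<w$ but not $x<w$. Then $\{x,y,w\}$ reduces to $\{w\}$. It also reduces to $\{x,w\}$, from which $x$ can never be deleted. This proves $(T_1)$.

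Let $x^0<x^1<\cdots$. If there is no cluster point, the terms form a closed set, of which every $\{x^k\}$ is a maximal reduction. Suppose instead that $x$ is a cluster point and that $x^0<x$ fails. Pass to a subsequence of $(x^k)_{k\ge1}$ converging to $x$. Its terms, together with $x$, form a closed set, and by $(T_1)$ the point $x$ neither equals nor dominates any of them. We can delete all the terms except an arbitrary one, and that one then survives. This proves $(T_2)$.

*Sufficiency.* Closed parings inherit both conditions, so we consider only $G$. Let $H$ be a nonempty paring. Then $\succ_H$ is a strict partial order on $G_i$. Each increasing sequence has a cluster point, and each such point dominates all its terms.

We claim that every dominated $x\in G_i$ has an undominated dominator in $G_i$. Otherwise, taking cluster points of cofinal sequences at limit stages, we obtain an increasing sequence $(x^\alpha)_{\alpha<\omega_1}$ with $x^0=x$. Every infinite set of its terms has a limit point, so the set of terms is totally bounded, hence separable. Consequently some $x^\beta$ has uncountably many terms in each of its neighborhoods. Choose $\beta<\alpha_1<\alpha_2<\cdots$ with $x^{\alpha_k}\to x^\beta$. Then $x^\beta\succ_Hx^{\alpha_1}\succ_Hx^\beta$, a contradiction.

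Let $M$ be a nonempty maximal reduction. A strategy which is $\succ_M$-undominated in $G_i$ cannot have been deleted. By the claim, therefore, no element of $M_i$ is $\succ_M$-dominated by any element of $G_i$. By induction, $M$ is contained in every term of every elimination sequence. Any maximal reduction $M'$ thus contains $M$, so it is nonempty, and by symmetry $M'=M$. If no maximal reduction is nonempty, uniqueness is immediate. $\square$

**Remark 1.** The uniqueness theorems of [13] assume compact strategy sets and closed-valued correspondences $Q_i\supseteq P_i$ with the property $T$: if $y\in P_i(x)$, then $Q_i(y,x_{-i})\subseteq P_i(x)$. This gives $(T_1)$. In the metrizable case it also gives $(T_2)$, because the cluster points of an improving sequence lie in $Q_i(x^1,x_{-i})\subseteq P_i(x^0,x_{-i})$. So Theorem 1 applies, without convexity or majorization.

For a single game the situation is different, because a free choice may be erased by later eliminations. We shall let the order of elimination make continuum many choices, and let the game erase them unless they satisfy a prescribed formula.

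### 3.3. CLAUSE SYSTEMS AND STABLE SETS

Let $n\ge3$ and $B=[0,1]^n$. Denote the origin of $B$ by $*$, and put $F=\{w\in B:w_1\ge\frac12,\ w_n=0\}$.

**Definition 6.** A *clause system* is a nonempty list of nonnegative rational polynomials $h_j(\theta,y,w)$, $1\le j\le r$, such that all the sets
$$\{w\in B:h_j(\theta,y,w)=0\},\qquad \theta\in[0,1],\ y\in[0,1]^n,$$
are contained in $F$. For fixed $\theta$, these sets are the *clauses*. A *transversal* is a subset of $B\setminus\{*\}$ which meets every clause and contains at most one point of each ray from $*$.

**Lemma 2.** *From a $\Sigma^2_1$ formula $\Phi(\theta)$ one can compute a clause system which, for each $\theta\in[0,1]$, has a transversal if and only if $\Phi(\theta)$ holds.*

*Proof.* We first simplify the formula. Replace $x<y$ by $\exists t\,(t^2(y-x)=1)$, and arrange that relation symbols are applied only to bound variables. Transport the bound variables and the relations by the bijection
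$$(0,1)\to\mathbb R,\qquad t\mapsto\frac{2t-1}{t(1-t)}.$$
Clear denominators. Let the variables range over $[0,1]$, with the quantifiers relativized to $t(1-t)\neq0$. Move all negations to the atomic formulas.

Next introduce a new existentially quantified unary relation $R_0$, and add the conjunct $\neg R_0(0)$. Replace every inequation $g\ne0$ by $R_0(\varepsilon g^2)$, where $\varepsilon>0$ is rational and $\varepsilon g^2\le1$ on the unit cube. These occurrences of $R_0$ are positive and its largest admissible value is $(0,1]$, so the meaning is unchanged.

After padding with zeros, all relations have the same arity $m$, and the variables are among $x=(x_1,\dots,x_m)$. The first-order part $\psi$ is now built by $\wedge,\vee,\forall,\exists$ from formulas $g(\theta,x)=0$, $R(\zeta(\theta,x))$ and $\neg R(\zeta(\theta,x))$, where $\zeta$ is a polynomial map into $[0,1]^m$.

Introduce a further symbol $R_\chi$ for each subformula $\chi$ of $\psi$. Give all relation symbols distinct rational labels $\lambda_R\in[0,1]$. Put $n=m+3$ and
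$$[R,x]=(1,\lambda_R,x,0),\qquad[\neg R,x]=\tfrac12[R,x].$$
These points lie in $F$. Two of them share a ray only if they form a pair $[R,x]$, $[\neg R,x]$.

For all $x\in[0,1]^m$ and $t\in[0,1]$, take the clause $\{[R_\psi,x]\}$ and the clauses $\{[\neg R_\chi,x]\}\cup E$, with $E$ as in the table. Here $x^{k\to t}$ is $x$ with its $k$-th coordinate replaced by $t$.

| $\chi$ | $E$ |
|---|---|
| $R(\zeta)$ | $\{[R,\zeta(\theta,x)]\}$ |
| $\neg R(\zeta)$ | $\{[\neg R,\zeta(\theta,x)]\}$ |
| $g=0$ | $\{[R_\chi,x]\}$ if $g(\theta,x)=0$, and $\emptyset$ otherwise |
| $\chi_1\wedge\chi_2$ | $\{[R_{\chi_l},x]\}$, one clause for each $l=1,2$ |
| $\chi_1\vee\chi_2$ | $\{[R_{\chi_1},x],[R_{\chi_2},x]\}$ |
| $\forall x_k\,\chi_1$ | $\{[R_{\chi_1},x^{k\to t}]\}$ |
| $\exists x_k\,\chi_1$ | $\{[R_{\chi_1},x^{k\to s}]:s\in[0,1]\}$ |

Each of these finitely many families has the required form, with $y$ consisting of $x$, $t$ and two unused coordinates. Indeed, a point $a$ is the zero set of $|w-a|^2$. Adding $g^2$ imposes the condition $g=0$, omitting one square gives the segment in the last row, and products give unions.

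If $\Phi(\theta)$ holds, fix witnessing relations and interpret $R_\chi$ as the set of $x$ satisfying $\chi$. The points $[R,x]$ with $x\in R$ and $[\neg R,x]$ with $x\notin R$ form a transversal.

Conversely, given a transversal $A$, interpret $R$ as $\{x:[R,x]\in A\}$. If $[R_\chi,x]\in A$, then $[\neg R_\chi,x]\notin A$, so $A$ meets each corresponding set $E$. By induction on $\chi$, it follows that $x$ satisfies $\chi$. Since $[R_\psi,x]\in A$, the formula $\psi$ is true. $\square$

We now attach payoffs to a clause system, suppressing $\theta$ from the notation. Let $Y$ be the disjoint union of $r$ copies $Y_1,\dots,Y_r$ of $[0,1]^n$. For $y\in Y_j$, write $h(y,w)=h_j(\theta,y,w)$, and let $C(y)$ be the corresponding clause. With one more point $f$, put
$$K=B\sqcup Y\sqcup\{f\},\qquad K^\circ=K\setminus\{*\}.$$
The points of $B$ will make the choices, those of $Y$ will test them, and $f$ will record that all tests are passed.

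For $x,w\in B$, let $\bar x=(x_1+\dots+x_n)/n$ and
$$\ell(x,w)=|x|^2|w|^2-\langle x,w\rangle^2+|x|^2|w|^4 .$$
Define $V$ on $K$ and $U$ on $K\times K$ as follows.

| | $V(x)$ | $U(x,w)$, $w\in B$ | $U(x,f)$ | $U(x,w)$, $w\in Y$ |
|---|---|---|---|---|
| $x\in B$ | $-\bar x$ | $-\ell(x,w)$ | $2-\bar x$ | $-\bar x$ |
| $x=f$ | $0$ | $1$ | $0$ | $0$ |
| $x\in Y$ | $1$ | $1+h(x,w)$ | $1$ | $1$ |

For $A\subseteq K$, write $y\rhd_Ax$ if $V(y)>V(x)$ and $U(y,w)>U(x,w)$ for all $w\in A$. We have $\ell(tx,w)=t^2\ell(x,w)$, and $\ell(x,w)>0$ for $x,w\ne*$. Hence the following relations hold, and we call them the *basic $A$-dominations*:

1. $tx\rhd_Ax$, if $x\in B\setminus\{*\}$, $0<t<1$ and $*\notin A$;
2. $y\rhd_Af$, if $y\in Y$ and $A\cap C(y)=\emptyset$;
3. $y\rhd_Ax$, if $y\in Y$, $x\in B$ and $f\notin A$.

**Definition 7.** A set $A$ with $Y\subseteq A\subseteq K^\circ$ is *stable* if:

i) there are no $x,y\in A$ with $y\rhd_Ax$;

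ii) $A$ is the intersection of a sequence $K^\circ=A_0\supseteq A_1\supseteq\cdots$ in which each point of $A_k\setminus A_{k+1}$ is dominated by a point of $A_{k+1}$ through a basic $A_k$-domination.

**Lemma 3.** *a) Suppose that there is no transversal. If $Y\subseteq A\subseteq K^\circ$ and no basic $A$-domination holds between two points of $A$, then $A=Y$.*

*b) The set $Y$ is stable. If there is a transversal, there is a second stable set.*

*Proof.* a) If $f\in A$, then $A\cap B$ is a transversal by (1) and (2). So $f\notin A$, and (3) gives $A=Y$.

b) Condition i) holds for $Y$ because $V$ is constant on it. For ii), take
$$A_1=Y\cup\{f\}\cup\{x\in B:0<|x|<\tfrac12\},$$
which misses every clause. Continue with $A_2=A_1\setminus\{f\}$ and $A_k=Y$ for $k\ge3$.

Now let $E$ be a transversal. We may assume that $E\subseteq F$. Choose distinct unit vectors $d_1,d_2,\dots$ with positive coordinates, dense among the nonnegative unit vectors, and put
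$$A=Y\cup\{f\}\cup E\cup\{d_k/k:k\ge1\}.$$
By (1), condition ii) holds with $A_k=A\cup\{x\in B:0<|x|<1/k\}$ for $k\geq 1$.

We check i). The points of $Y$ maximize $V$, so they are undominated. Only points $y\in Y$ have $V(y)>V(f)$, and they tie with $f$ at any $w\in E\cap C(y)$. A point of $B$ is dominated neither by $f$ nor by a point of $Y$, because of the column $U(\cdot,f)$.

Finally, let $x,z\in A\cap B$ be distinct. They lie on different rays. Along a subsequence with $d_k\to x/|x|$ and $k\to\infty$, we have
$$k^2\ell(x,d_k/k)\to0,\qquad k^2\ell(z,d_k/k)\to|z|^2-\frac{\langle z,x\rangle^2}{|x|^2}>0 .$$
So $U(z,w)<U(x,w)$ for some $w\in A$, and $z$ does not dominate $x$. $\square$

### 3.4. THE MAIN RESULTS

**Definition 8.** A family of games $(\Gamma_\theta)$ *represents* $\Phi$ if, for each $\theta\in[0,1]$:

i) when $\Phi(\theta)$ is false, $\Gamma_\theta$ has exactly one maximal reduction, which is nonempty and is reached by $\Rightarrow^*$;

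ii) when $\Phi(\theta)$ is true, $\Gamma_\theta$ has at least two nonempty maximal reductions reached by $\Rightarrow^*$.

For such a family it does not matter whether order independence is defined with $\to$ or $\Rightarrow$, or with countable or transfinite sequences.

**Theorem 2.** *Let $\Phi(\theta)$ be a $\Sigma^2_1$ formula. For each of the following types, one can compute from $\Phi$ a semialgebraic family of two-player games of that type which represents $\Phi$.*

*I) Zero-sum games on two cubes, whose payoff is a rational polynomial in $\theta$ and the strategies, lowered by $3$ at a single pair of vertices.*

*II) Zero-sum games with such a polynomial payoff, unaltered, on a cube with one vertex removed and a cube.*

*III) Better-reply secure games with compact convex strategy sets and bounded payoffs which are concave in own strategies.*

*IV) Qualitative games on two closed Euclidean balls, whose preference correspondences are acyclic and have open graphs and convex values.*

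*Proof.* Take the clause system of Lemma 2. For each type we construct a game, and distinct nonempty parings $H(A)$ for $Y\subseteq A\subseteq K^\circ$, with two properties.

- *Uniqueness:* if there is no transversal, every maximal reduction equals $H(Y)$.
- *Attainability:* if $A$ is stable, $H(A)$ is a maximal reduction reached by $\Rightarrow^*$.

By Lemmas 2 and 3, this proves the theorem. Fix an integer $c\ge10$ such that $|U|,|V|\le c-2$ for all $\theta$. This constant and those below can be computed from the coefficients of the polynomials.

**Types I and II.**

*Step 1: the essential strategies.* Take three more copies $K'$, $\hat K$, $\tilde K$ of $K$, in which $w\in K$ corresponds to $w'$, $\hat w$, $\tilde w$. Player 1, who maximizes, has the rows $X=K\sqcup K'\sqcup\{a,b\}$. Player 2, who minimizes, has the columns $Z=\hat K\sqcup\tilde K\sqcup\{p,q\}$.

Put $\delta(x,w)=|x-w|^2/(3n)$ if $x$ and $w$ lie in the same one of the cubes $B,Y_1,\dots,Y_r$. Put $\delta(f,f)=0$, and $\delta=\frac13$ in all other cases. Thus $0\le\delta\le\frac13$, and $\delta(x,w)=0$ only for $x=w$. The payoff is:

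| | $p$ | $\hat w$ | $q$ | $\tilde w$ |
|---|---|---|---|---|
| $x\in K$ | $c+V(x)$ | $2c+U(x,w)$ | $V(x)$ | $V(x)+\delta(x,w)$ |
| $b$ | $c-2$ | $2c+3$ | $3$ | $4$ |
| $x'\in K'$ | $0$ | $\delta(x,w)$ | $c$ | $c+2-\delta(x,w)$ |
| $a$ | $1$ | $2$ | $c+1$ | $c+2$ |

The following facts are read from the table, for every $w\in K$.

(F1) Both $q$ and $\tilde w$ are best replies to $w$. Against every other row, $q$ is strictly better than $\tilde w$.

(F2) Both $a$ and $w'$ are best replies to $\tilde w$. Against every other column of $Z$, $a$ is strictly better than $w'$.

(F3) Both $p$ and $\hat w$ are best replies to $w'$. Against every other row, $p$ is strictly better than $\hat w$.

(F4) Each $y\in Y$ is a best reply to $p$, and $b$ is a best reply to $\hat y$.

Put $H(A)=(A\cup A'\cup\{a,b\},\ \hat A\cup\tilde A\cup\{p,q\})$.

(F5) Every basic $A$-domination is a strict domination against the columns of $H(A)$.

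For (F5), only the columns $\tilde w$ need checking. In (2) and (3), the gain in $V$ is at least $1>\frac13$. In (1), the gain is $(1-t)\bar x$, while $\delta$ changes by at most $\frac23(1-t)\bar x$.

*Step 2: extension to cubes.* The set $X$ consists of $2r+6$ pieces, each an $n$-cube or a point. Let $N=2r+6+n$ and $S=[0,1]^N$. Identify the $j$-th piece with the face $\{e_j\}\times[0,1]^n$ or the vertex $(e_j,0)$ of $S$, where $e_j$ is the $j$-th unit vector of $\mathbb R^{2r+6}$.

The $\ell^1$-distance $\Delta_j$ to the $j$-th piece is affine on $S$, and $\Delta_i+\Delta_j\ge2$ for $i\ne j$. So at most one $\Delta_j$ is below $1$ at any point. The polynomial $\kappa_1=\prod_j\Delta_j$ therefore vanishes on $X$ and is at least the $\ell^1$-distance to $X$ everywhere on $S$. Embed $Z$ in a second copy of $S$, and define $\kappa_2$ in the same way.

Multiplying each polynomial entry of the table by the two coordinates which label its pieces, and adding, we get a polynomial $u_0$ that agrees with the table on $X\times Z$. Let $\sigma(z)$ be the sum of the coordinates which label the pieces of $\hat K\cup\tilde K$. It equals $1$ on these pieces and $0$ at $p$ and $q$. Put
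$$u(x,z)=u_0(x,z)+L\kappa_1(x)\sigma(z)-L'\kappa_1(x)+L'\kappa_2(z).$$
Here $L$ is an integer larger than twice the absolute value of every first partial derivative of $u_0$, and $L'$ is an integer larger than the absolute value of every first partial derivative of $u_0+L\kappa_1\sigma$. Both bounds are taken over $[0,1]\times S\times S$.

By the choice of $L'$, we have:

(F6) Under $u$, a row outside $X$ is strictly worse than an $\ell^1$-nearest row of $X$ against all of $S$. The same holds for columns outside $Z$.

Hence the best replies in (F1)–(F4) remain best replies in the cubes. The strict inequalities in (F1) and (F3) also hold against each row $x\notin X$. Indeed, they hold weakly at a nearest row of $X$, and the term $L\kappa_1(x)$ exceeds the change in the difference of the two values of $u_0$.

For type I, lower $u(*,p)$ from $c$ to $c-3$. For type II, remove the row $*$. Facts (F1)–(F4) remain true for the available strategies, and so does (F6) for columns. In type I, $b$ is now strictly better than $*$ against every column of $Z$.

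*Step 3: uniqueness.* Let $M$ be a maximal reduction and $A=M_1\cap K$. By (F1)–(F4) and Lemma 1, $H(Y)\subseteq M$. By (F1), (F3), Lemma 1 and maximality,
$$w\in M_1\iff\tilde w\in M_2,\qquad w'\in M_1\iff\hat w\in M_2 .$$
Moreover, each column of $Z\setminus M_2$ is dominated against $M_1$ by $p$ or $q$. So (F6) gives $M_2\subseteq Z$. Now (F2) shows that $\tilde w\in M_2$ if and only if $w'\in M_1$. Thus $M_2=H(A)_2$ and $M_1\cap X=H(A)_1$. Also $*\notin A$, because $*$ is either unavailable or dominated by $b$.

If there is no transversal, (F5) and Lemma 3 a) give $A=Y$. Under the unaltered polynomial $u$, each row of $X\setminus H(Y)_1$, including $*$, is then dominated against $M_2$ by a row of $H(Y)_1$. This follows from (2), (3), (F5) and (F2). By (F6), every row outside $X$ is also dominated by a row of $H(Y)_1$. This last comparison does not involve $*$, so it holds in both games. Hence $M=H(Y)$.

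*Step 4: attainability.* First delete all strategies outside $X$ and $Z$, using (F6). If the nearest row is $*$, use instead a point of $B\setminus\{*\}$ close to $*$; this is possible because $u$ is continuous and $S$ is compact. Then delete, in succession, $*$ (in type I), $\tilde *$, $*'$ and $\hat *$. We have reached $H(K^\circ)$.

Let $A$ be stable, with the sequence $(A_k)$ of Definition 7. By (F5), (F1), (F2) and (F3), four steps of type $\Rightarrow$ lead from $H(A_k)$ to $H(A_{k+1})$. The limit is $H(A)$.

Every strategy of $H(A)$ other than the rows of $A$ is a best reply to a strategy of $H(A)$. A row of $A$ is not dominated by another row of $A$, by stability and the columns $\{p\}\cup\hat A$. It is not dominated by $a$, $b$ or a row of $A'$, because of the column $p$. So $H(A)$ is maximal.

**The second player in types III and IV.**

Let $D$ be the closed unit ball of $\mathbb R^{N+2}$, and let $\varepsilon=1/(2N)$. Identify $K\subseteq S$ with its image in the unit sphere $\partial D$ under
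$$x\mapsto\Big(\varepsilon x,\ \sqrt{1-\varepsilon^2|x|^2-\varepsilon^2V(x)^2},\ \varepsilon V(x)\Big).$$
The functions $U$ and $V$ and the basic dominations are transported accordingly.

The strategy of player 1 will determine a point $\xi\in D$. Player 2 chooses $z\in D$ and receives
$$u_2(\xi,z)=\langle\xi,z\rangle-(1+\operatorname{dist}(\xi,K))\,|z| .$$
This function is continuous, concave in $z$ and nonpositive. It vanishes exactly when $z=0$, or when $\xi\in K$ and $z=\lambda\xi$ with $0<\lambda\le1$.

Write $[A]=\{\lambda w:0\le\lambda\le1,\ w\in A\}$. Suppose that the points $\xi\in K$ still available to player 1 form a nonempty set $A$. Then $[A]$ consists of best replies, and every other $z$ is dominated by $0$. So player 2 can be reduced to $[A]$ in one step, and in a maximal reduction her strategy set equals $[A]$.

**Type III.**

Let $G_1=\{(s,\xi):|\xi|\le s\le1\}$, and identify $w\in K$ with $(1,w)$. For $x\in\partial D$ and $z\in D$, put
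$$W(x,z)=\begin{cases}\langle x,z\rangle-1&\text{if }x,z\in Y,\\ U(x,z)-c&\text{if }x,z\in K^\circ\text{ are not both in }Y,\\ V(x)-c&\text{if }x\in K^\circ,\ z\notin K^\circ,\\ -2c&\text{if }x\notin K^\circ.\end{cases}$$
Let $\eta(z)=-2c$ for $z\in K^\circ\setminus Y$, and $\eta(z)=0$ otherwise. Let $g(s,\xi,z)=\langle\xi,z\rangle-s$ for $z\in Y$, and $g(s,\xi,z)=-s$ otherwise. Define $u_1=g$ where $|\xi|<s$. On the generators of the cone, define
$$u_1((s,sx),z)=sW(x,z)+(1-s)\eta(z),\qquad x\in\partial D,\ 0\le s\le1 .$$

Comparing values at the ends of the generators gives $u_1\le g\le0$. A segment of $G_1$ either lies in one generator, where $u_1(\cdot,z)$ is affine, or has its relative interior in $\{|\xi|<s\}$, where $u_1(\cdot,z)$ equals its affine majorant $g$. Hence $u_1$ is concave in $(s,\xi)$.

Let $J=\{(s,sy):y\in Y,\ 0\le s\le1\}$. The point $(s,sy)$ earns $0$ against $y$, so it is a best reply. Every point outside $J$ has payoffs bounded above by a negative constant, namely $|\xi|-s$ or $-2s$. It is therefore dominated by $(s',0)$ for all small $s'>0$, since $(s',0)$ always earns $-s'$. Put $H(A)=(J\cup A,[A])$.

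*Uniqueness.* Let $M$ be a maximal reduction and $A=M_1\cap K^\circ$. By Lemma 1, $H(Y)\subseteq M$. The set $M_2$ is $[A]$ or $[A\cup\{*\}]$. Against either set, a point $y\in K^\circ$ dominates $x\in K^\circ\setminus Y$ if and only if $y\rhd_Ax$. (For $y,z\in Y$, both $U(y,z)>U(x,z)$ and $W(y,z)\ge-2>W(x,z)$ hold.)

If there is no transversal, Lemma 3 a) gives $A=Y$. The apex $(0,0)$ then earns $0$ against all of $M_2$, so it dominates every point outside $J$, including $*$. Hence $M=H(Y)$.

*Attainability.* Let $A$ be stable. Reduce player 1 successively to the sets $J\cup A\cup\{(s,0):0<s<1/k\}$, and reduce player 2 to $[A]$ after the first step. The limit is $H(A)$.

The points of $J$ and $[A]$ are best replies. By stability, a point $x\in A\setminus Y$ is not dominated within $A$. In particular, for each $y\in Y$ there is $w\in A$ with $U(y,w)\le U(x,w)$, and necessarily $w\notin Y$. Since $\eta(w)\le W(y,w)$, no point $(s,sy)$ beats $x$ against $w$. So $H(A)$ is maximal.

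*Better-reply security.* Consider a profile $((s,\xi),z)$ which is not an equilibrium. If $z$ is not a best reply, player 2 has the required deviation, by continuity. Suppose that $z$ is a best reply. Player 1 can guarantee any negative payoff, so it suffices to show that $\limsup u_1<0$ at this profile.

We have the continuous bound $u_1\le\max(0,\langle\xi,z\rangle)-s\le 0$. As $z$ is a best reply, the bound vanishes only if $s=0$ and $z=0$, or if $s=1$ and $z=\xi\in K$. The first case is an equilibrium, and so is the second when $z\in Y$. If $s=1$ and $z\notin Y$, then $u_1\le g<-\frac12$ near the profile, because $Y$ is closed.

**Type IV.**

Let $G_1=D$, with $\xi$ the strategy itself. Let $v$ denote the last coordinate, so that $v=\varepsilon V$ on $K$. Put $\nu=(0,\dots,0,1)$ and $\mu=\nu/2$; neither point lies in $K$. Declare that $y\in P_1(x,z)$ if $v(y)>v(x)$ and none of the following holds:

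- $x\in Y$;
- $x=\mu$ and $z=*$;
- $x\in K$ and $y=\nu$;
- $x,y,z\in K$ and $U(y,z)\le U(x,z)$.

These four conditions are closed, so the graph of $P_1$ is open. Each value is empty or is a convex cap of $D$ with some extreme points of $D$ removed, so it is convex. Since $v$ increases with each improvement, $P_1$ is acyclic. The correspondence $P_2$ derived from $u_2$ has the same three properties.

Put $H(A)=(A\cup\{\nu\},[A])$. On $K$, domination against $[A]$ is exactly $\rhd_A$.

*Uniqueness.* Let $M$ be a maximal reduction and $A=M_1\cap K$. The points of $Y\cup\{\nu\}$ are best replies to everything. Hence they belong to $M_1$, and $M_2=[A]$.

If $*\in A$, then $*\in M_2$, and its best reply $\mu$ belongs to $M_1$. But $\mu$ dominates $*$, a contradiction. So $*\notin M_2$, and $\nu$ dominates every point outside $K\cup\{\nu\}$. Thus $M=H(A)$. If there is no transversal, Lemma 3 a) gives $A=Y$.

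*Attainability.* Delete $*$ by means of $\mu$, and all points outside $K\cup\{\mu,\nu\}$ by means of $\nu$. Reduce player 2 to $[K^\circ]$, and then delete $\mu$ by means of $\nu$. We have reached $H(K^\circ)$. For a stable $A$, two steps lead from $H(A_k)$ to $H(A_{k+1})$. The limit $H(A)$ is maximal, because $A$ is stable and $\nu$ dominates no point of $K$. $\square$

Nothing beyond $\Sigma^2_1$ can be expressed, so Theorem 2 is optimal.

**Theorem 3.** *For $E\subseteq[0,1]$, the following are equivalent:*

*a) $E$ is $\Sigma^2_1$;*

*b) $E=\{\theta:\Gamma_\theta\text{ is order dependent}\}$ for a semialgebraic family of two-player qualitative games.*

*The family in b) can be required to have any one of the types I–IV.*

*Proof.* Theorem 2 gives a) $\Rightarrow$ b) and the last assertion.

For the converse, note that $\mathbb N$ is the only set whose intersection with $(-\infty,1)$ is $\{0\}$ and which, for $x\ge0$, contains $x$ exactly when it contains $x+1$. So $\mathbb N$ may be used in $\Sigma^2_1$ formulas. Since sequences are coded by reals, well-foundedness of a relation then becomes a first-order property.

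We have $G\to^*M$ if and only if the disjoint union of the sets $G_i\setminus M_i$ carries a well-founded total preorder with the following property. For each $x$ in this union, let $H^x$ consist of $M$ and all strategies not earlier than $x$; then $y\succ_{H^x}x$ for some strategy $y$ of $H^x$. In one direction, order the strategies by their time of deletion. In the other, delete the equivalence classes one after another.

Maximality of $M$, and distinctness of two outcomes, are first-order properties. So the existence of two maximal reductions is a $\Sigma^2_1$ statement about $\theta$. $\square$

### 3.5. THE CONTINUUM HYPOTHESIS AND THE ABSENCE OF CRITERIA

**Theorem 4.** *For each of the types I–IV one can compute a game of that type, defined with rational coefficients, which is order independent if and only if CH fails. If ZFC is consistent, it neither proves nor refutes that this game is order independent.*

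*Proof.* Let $\Phi$ say that there is a relation $R\subseteq\mathbb R^3$ such that:

i) for all $x,y$ there is $d>0$ with $R(x,y,d)$ or $R(y,x,d)$;

ii) if $R(x,y,d)$, $R(x,y',d')$ and $|y-y'|<\min(d,d')$, then $y=y'$.

We show that $\Phi$ is equivalent to CH, following Sierpiński [16].

Suppose that $\Phi$ holds, and let $E_x=\{y:R(x,y,d)\text{ for some }d>0\}$. By ii), the points of $E_x$ which have a witness $d>1/k$ are $1/k$-separated. So $E_x$ is countable. Take $\Omega\subseteq\mathbb R$ of cardinality $\aleph_1$. If CH fails, some $y$ lies outside $\bigcup_{x\in\Omega}E_x$. By i), $\Omega\subseteq E_y$, which is impossible.

Conversely, under CH, well-order $\mathbb R$ in type $\omega_1$. For each $x$, list $x$ and its predecessors without repetition as $y_0,y_1,\dots$. Let $R$ consist of the triples $(x,y_k,d_k)$, where
$$d_k=\min\{1,|y_k-y_0|,\dots,|y_k-y_{k-1}|\}.$$
Then i) and ii) hold.

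Now apply Theorem 2 to $\Phi$ and take $\theta=0$. The last assertion follows from the theorems of Gödel and Cohen that CH is independent of ZFC (see Jech [9]). $\square$

**Remark 2.** CH can be forced without adding real numbers [9]. So one of these games can be order independent in one model of set theory and order dependent in a larger one, although it has exactly the same strategies and preferences in both.

**Corollary 1.** *For each of the types I–IV:*

*a) there is a semialgebraic family of that type for which $\{\theta:\Gamma_\theta\text{ is order independent}\}$ is not projective;*

*b) no algorithm decides, from the defining formulas, whether a game of that type is order independent.*

*Proof.* Let $E\subseteq[0,1]$ be the set of codes of pairs consisting of a formula and a tuple of reals which satisfies it in $\mathcal N$. This is the unique set of such codes obeying Tarski's inductive clauses for truth, so it is $\Sigma^2_1$. By Tarski's diagonal argument it is not definable in $\mathcal N$, even with parameters. Hence neither $E$ nor its complement is projective, and Theorem 2 gives a).

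Every sentence about $\mathcal N$ can be effectively rewritten as a $\Sigma^2_1$ sentence. By Theorem 2, an algorithm as in b) would decide the theory of $\mathcal N$, which includes arithmetic. $\square$

Strategies, sequences of strategies, Borel sets, continuous functions and Borel probability measures can all be coded by reals. A condition on semialgebraic games which quantifies only over such objects defines a projective set of parameters. By Corollary 1, no such condition is equivalent to order independence, even within one of the four types.

## 4. CONCLUDING REMARKS

The question of Dufwenberg and Stegeman has two different answers. If order independence is required of all closed restrictions of a game with metric strategy sets, it is equivalent to $(T_1)$ and $(T_2)$. For a single semialgebraic game it admits no projective criterion, and it can depend on the continuum hypothesis. One point of discontinuity suffices for this, and convexity of preferences cannot take the place of the property $T$.

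Our results concern dominance by pure strategies and, as in [5], allow arbitrary sets of dominated strategies to be deleted. The dimension of our games depends on the formula represented. We have not treated dominance by mixed strategies, eliminations restricted to Borel sets, or two-player games on intervals.
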